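# The Worst-Case Relative Excess of Principal Component Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal component (PC) method of Coppersmith, Hong and Hosking splits a nominal attribute by sorting its values along the first principal component of their class probability vectors and choosing the best threshold. Its support so far has been experimental. We prove that, for any numbers of values and classes, its total impurity is at most 4/3 times that of the best binary partition for the Gini index, and at most 5 times for entropy. Three-class examples show that these factors cannot be reduced below 7/6 and 1.39.

We then determine how far such guarantees extend. For an impurity measure $\sum_j f(p_j)$, with $f$ continuous, strictly concave and zero at 0 and 1, the ratio is bounded over all tables if and only if $f(ab)=O\big(af(b)+bf(a)+bf(1-a)\big)$ for $0<a,b\le 1/2$. For the Tsallis entropy of fixed order $0<q<1$ and $k$ classes, the worst ratio is $\Theta(k^{\kappa})$, where $\kappa=\max\{(1-q)/2,\ 2(1-q)^2/(2-q)\}$. The lower bounds also hold for the method's swap variant.

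**Keywords:** binary decision tree, entropy, Gini index, nominal attribute, principal component, worst-case analysis

## 1. Introduction

A node of a binary decision tree that tests a nominal attribute must divide the attribute's $n$ values between two bins. With two classes, sorting finds the best division (Breiman et al., 1984). For $k>2$ classes, Coppersmith et al. (1999) proposed sorting by principal component score, an ordering since adopted for random forests (Wright and König, 2019). They judged the method by its *relative excess*, the proportion by which its impurity exceeds the optimum. The largest values in their simulations were 3.59% for the Gini index and 7.82% for entropy. We ask how large the relative excess can be, and for which impurity measures it is bounded at all.

Let $f$ be continuous and strictly concave on $[0,1]$, with $f(0)=f(1)=0$. A nonnegative vector $\mathbf n$ of class frequencies has *weight* $|\mathbf n|=\sum_j n_j$ and impurity

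$$I(\mathbf n)=|\mathbf n|\sum_j f(n_j/|\mathbf n|),\qquad I(\mathbf 0)=0.$$

The Gini index has $f(p)=p-p^2$. Entropy has $f(p)=-p\log p$, with natural logarithms. Up to a constant factor, the Tsallis entropy of order $q\in(0,1)$ has $f(p)=p^q-p$. The function $I$ is homogeneous and superadditive (Coppersmith et al., 1999, Lemma 1), so it is concave and nondecreasing in each entry.

A *table* assigns a frequency vector $\mathbf n^\alpha$ to each attribute value $\alpha$. Except in examples, we scale the total weight to 1. Let $\mathbf P$ be the random vector equal to $\mathbf p^\alpha=\mathbf n^\alpha/|\mathbf n^\alpha|$ with probability $|\mathbf n^\alpha|$. Denote its mean by $\bar{\mathbf p}$ and its covariance matrix by $\Sigma$, and exclude the trivial case $\Sigma=0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and let $\mathbf v$ be a unit eigenvector for $\lambda_1$.

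The *score* of $\alpha$ is $\mathbf v\cdot\mathbf p^\alpha$. A *threshold partition* puts the values whose scores exceed some number in an upper bin and the others in a lower bin. Changing the sign of $\mathbf v$ gives the same partitions.

The total impurity of a partition is the sum of $I$ over its two bins. We write PC for its minimum over threshold partitions and OPT for its minimum over all binary partitions. The swap variant, PCext, also tries exchanging the two values adjacent to each threshold.

Let $R_f(k)$ be the least constant such that

$$\mathrm{PC}\le R_f(k)\,\mathrm{OPT}$$

for every table with at most $k$ classes and every choice of $\mathbf v$. The worst relative excess is $R_f(k)-1$.

In Section 2 we prove $R_f(k)\le4/3$ for the Gini index. Section 3 discusses earlier guarantees and proves $R_f(k)\le5$ for entropy. Section 4 characterizes the functions $f$ for which $R_f(k)$ is bounded in $k$, and Section 5 finds its order of growth for the Tsallis entropies. Section 6 gives the three-class examples and compares PC with greedy search. Section 7 concludes.

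## 2. A bound for the Gini index

It is convenient to allow values to be divided between the bins.

**Definition 1.** A *fractional threshold partition* puts the values with score above $t$ in the upper bin and those with score below $t$ in the lower bin. A common fraction $\theta$ of each value with score $t$ goes to the upper bin, and the rest to the lower. A bin may be empty.

For every $W\in[0,1]$ there is such a partition whose upper bin has weight $W$. No bin of weight $W$ has a larger weighted sum of scores.

**Lemma 1.** *Every fractional threshold partition has total impurity at least* PC.

**Proof:** The total impurity is concave in $\theta$, so its minimum is at $\theta=0$ or $1$. If a bin is then empty, the total is $I(\bar{\mathbf p})$, which is at least PC by superadditivity. □

Let $T=1-\|\bar{\mathbf p}\|^2$ be the Gini index before splitting. Because $\mathbf P$ lies in the simplex, $T$ limits the variance that the first principal component can miss.

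**Lemma 2.** $T\ge4\lambda_2-6\lambda_2^2$.

**Proof:** Write $\bar{\mathbf p}=(p_1,\dots,p_k)$ in decreasing order, and let $C=\operatorname{diag}(\bar{\mathbf p})-\bar{\mathbf p}\bar{\mathbf p}^{\mathsf T}$. Then $\operatorname{tr}C=T$. Also $\Sigma\preceq C$, because $\mathbf P\mathbf P^{\mathsf T}\preceq\operatorname{diag}(\mathbf P)$. Since $C\preceq\operatorname{diag}(\bar{\mathbf p})$, the second eigenvalue $\beta$ of $C$ satisfies $\lambda_2\le\beta\le p_2$.

The function $4x-6x^2$ increases to its maximum $2/3$ at $x=1/3$, and $T\ge2\beta$. It therefore suffices to prove $T\ge4\beta-6\beta^2$ when $0<\beta<1/3$.

Put $r=1-p_1-p_2$ and $(d_1,d_2,d_3)=(p_1-\beta,\,p_2-\beta,\,r-\beta)$. Then

$$T\ge1-p_1^2-p_2^2-r^2=4\beta-6\beta^2+2(d_1d_2+d_1d_3+d_2d_3).$$

This proves the claim if $d_3\ge0$. Suppose that $r<\beta$. Then $p_1>1/3>\beta$, and $p_j<\beta$ for $j\ge3$. An eigenvector $\mathbf x$ of $C$ for $\beta$ satisfies

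$$\sum_jx_j=0,\qquad (p_j-\beta)x_j=p_j(\bar{\mathbf p}\cdot\mathbf x).$$

If $\bar{\mathbf p}\cdot\mathbf x=0$, only $x_2$ could be nonzero, which is impossible. Hence $d_2>0$ and $\sum_jp_j/(p_j-\beta)=0$. It follows that

$$2+\frac\beta{d_1}+\frac\beta{d_2}=\sum_{j\ge3}\frac{p_j}{\beta-p_j}\le\frac r{|d_3|}<\frac\beta{|d_3|}.$$

Thus $d_1d_2>|d_3|(d_1+d_2)$, as required. □

**Theorem 1.** *For the Gini index, let $\gamma=T-\mathrm{PC}$ be the gain of the PC method. Every table satisfies*

$$\mathrm{PC}-\mathrm{OPT}\le\lambda_2\left(1-\frac\gamma{\lambda_1}\right)\tag{1}$$

*and* $\mathrm{PC}\le\frac43\,\mathrm{OPT}$.

**Proof:** A partition having a bin of weight $W\in(0,1)$ and frequency vector $\mathbf N$ has total impurity $T-\|\mathbf g\|^2$, where

$$\mathbf g=\frac{\mathbf N-W\bar{\mathbf p}}{\sqrt{W(1-W)}}.$$

Take an optimal partition, and put $\Delta=\mathrm{PC}-\mathrm{OPT}$, so that $\|\mathbf g\|^2=\gamma+\Delta$. The vector $\mathbf g$ is the covariance of $\mathbf P$ with the standardized indicator of the bin. By the Cauchy–Schwarz inequality,

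$$(\mathbf x\cdot\mathbf g)^2\le\mathbf x^{\mathsf T}\Sigma\mathbf x\quad\text{for all }\mathbf x.\tag{2}$$

In particular $\gamma\le\lambda_1$.

Write $\mathbf g=g_1\mathbf v+\mathbf g'$ with $\mathbf g'\perp\mathbf v$, choosing the sign of $\mathbf v$ so that $g_1\ge0$. The fractional threshold partition with upper weight $W$ has gain at least $g_1^2$. By Lemma 1, $\Delta\le\|\mathbf g'\|^2$.

If $\lambda_2=0$, then (2) gives $\mathbf g'=0$, and we are done. Otherwise, taking $\mathbf x=g_1\mathbf v/\lambda_1+\mathbf g'/\lambda_2$ in (2) gives $g_1^2/\lambda_1+\|\mathbf g'\|^2/\lambda_2\le1$. Hence

$$\gamma+\Delta\le\lambda_1-\|\mathbf g'\|^2\left(\frac{\lambda_1}{\lambda_2}-1\right)\le\lambda_1-\Delta\left(\frac{\lambda_1}{\lambda_2}-1\right),$$

which is (1).

Next we bound $\gamma$ from below. The centered score $S=\mathbf v\cdot(\mathbf P-\bar{\mathbf p})$ lies in an interval $[-b,a]$ with $a+b\le\sqrt2$. Therefore

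$$\lambda_1=ES^2\le aES^++bES^-\le\sqrt2\,ES^+.$$

Splitting at $S=0$ gains at least $4(ES^+)^2$, so $\gamma\ge2\lambda_1^2$.

The bound $4/3$ is equivalent to $\gamma+4\Delta\le T$. By (1),

$$\gamma+4\Delta\le4\lambda_2+\gamma(1-4\lambda_2/\lambda_1).$$

If $\lambda_1\ge3\lambda_2$, the right side, being linear in $\gamma\in[0,\lambda_1]$, is at most $\max(4\lambda_2,\lambda_1)\le\lambda_1+\lambda_2\le T$. If $\lambda_1<3\lambda_2$, it decreases in $\gamma$, so it is at most

$$4\lambda_2+2\lambda_1^2-8\lambda_1\lambda_2=4\lambda_2-6\lambda_2^2+2(\lambda_1-\lambda_2)(\lambda_1-3\lambda_2).$$

The last term is nonpositive, and Lemma 2 completes the proof. □

*Remark.* The right side of (1) needs only one more eigenvalue than the method already uses. It therefore certifies the quality of the split on any particular table.

## 3. Other guarantees and the case of entropy

The closest earlier work is that of Laber et al. (2018). They noted that the splitting heuristics in use had no known guarantees, and designed two new algorithms. Their analysis covers measures satisfying

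$$f(ab)\le af(b)+bf(a),\qquad0<a,b\le1,\tag{3}$$

which is condition (P3) of Cicalese and Laber (2018). One algorithm has ratio at most 2 and takes time exponential in $k$. The other sorts the values by the probability of the most frequent class, and has guarantees of 2 for the Gini index and 3 for entropy.

Minimizing the Gini index is a weighted 2-means problem. Laber and Murtinho (2018) used this connection to obtain a sampling-based approximation scheme. The projection argument of Drineas et al. (2004), adapted to PC, gives a factor of 2, and our proof of Theorem 1 starts from that argument. Thus Theorem 1 improves the factor 2 previously available for a single sort.

These Euclidean arguments give no constant for entropy, whose ratio to the Gini index is unbounded. We shall show instead that, in the difficult cases, the principal component behaves like a comparison of one class with all the others. Put

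$$\rho=1-P_1,\qquad\mu=E\rho.$$

Since $\Sigma\ne0$, we have $\mu>0$.

**Lemma 3.** *Suppose that either*

(i) *$\mu\le0.51$ and $E[\rho(1-\rho)]\le\mu/20$, or*

(ii) *$E\rho^2\ge16\mu^2$.*

*Then $\lambda_1$ is simple, and an affine transformation $s$ of the score satisfies $\rho\le s\le\frac73\rho$.*

**Proof:** We use the invariant-cone argument of Perron–Frobenius theory (see Birkhoff, 1967). On the hyperplane $\sum_jx_j=0$, take coordinates $c_j=x_j-x_1$ for $j\ge2$. Let $\mathcal K$ be the cone on which all $c_j\ge0$ and $\max c_j\le\frac73\min c_j$. We claim that $\Sigma$ maps $\mathcal K\setminus\{0\}$ into the interior of $\mathcal K$.

Scale $\mathbf x\in\mathcal K\setminus\{0\}$ so that $\min c_j=1$. Then $s=\mathbf x\cdot\mathbf P-x_1=\sum_{j\ge2}c_jP_j$ lies between $\rho$ and $\frac73\rho$. Put

$$m=Es,\qquad U=\operatorname{Cov}(\rho,s),\qquad V=E[\rho(m-s)^+].$$

The coordinates of $\Sigma\mathbf x$ are $U+\operatorname{Cov}(P_j,s)$ for $j\ge2$. These covariances sum to $U$, and their negative parts sum to at most $V$. The coordinates therefore lie in $[U-V,\,2U+V]$, and the claim follows if $U>10V$.

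Under (ii), $U\ge E\rho^2-\mu m\ge\frac{41}3\mu^2$, while

$$V\le E[s(m-s)^+]\le m^2/4\le\tfrac{49}{36}\mu^2.$$

Hence $U>10V$.

Under (i), we have $\mu\le m\le1.19$ and

$$U=m-E[(1-\rho)s]-\mu m\ge(1-\tfrac7{60}-0.51)m>0.37m.$$

Write $s=c\rho$, where $c$ is a random variable in $[1,\frac73]$. By convexity of $(m-c)^+$ in $c$,

$$(m-s)^+\le m(1-\rho)+(m-c)^+\le m(1-\rho)+\tfrac34(m-1)^+(\tfrac73-c).$$

Consequently $V\le0.0255m+\frac34(m-1)^+(1.19-m)<0.033m$. This proves the claim.

Let $\mathcal E$ be the eigenspace for $\lambda_1$. Choose $\mathbf x\in\mathcal K$ not orthogonal to $\mathcal E$. The vectors $(\Sigma/\lambda_1)^i\mathbf x$ converge to a nonzero point of $\mathcal E\cap\mathcal K$. By the claim, every such point is interior to $\mathcal K$. These points thus form a nonempty open and closed subset of $\mathcal E\setminus\{0\}$. If $\dim\mathcal E\ge2$, connectedness would give $\mathcal E\subseteq\mathcal K$, but $\mathcal K$ contains no line. So $\mathcal E$ is a line spanned by a vector of $\mathcal K$. □

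We fix some notation for this and the next two sections. Let $\mathbf e_j$ be the $j$th unit vector. Let an optimal partition have bins $B,B'$ of weights $W\le1/2$ and $1-W$. Number the classes so that class 1 is most frequent in $B'$. Write the frequency vectors of the bins as

$$\mathbf N=M\mathbf e_1+\mathbf x,\qquad\mathbf N'=M'\mathbf e_1+\mathbf y,\qquad x_1=y_1=0.$$

Put $X=|\mathbf x|$ and $Y=|\mathbf y|$, so that $\mu=X+Y$.

Define $\psi(t)=f(t)+f(1-t)$ for $0\le t\le1/2$, and $\psi(t)=\psi(1/2)$ for larger $t$. This function is concave and nondecreasing. Every probability vector $\mathbf p$ satisfies

$$I(\mathbf p)\ge\psi(1-\max_jp_j).\tag{4}$$

When $\max p_j\ge1/2$ this follows from subadditivity of $f$. Otherwise it follows from $f(p_j)\ge2p_jf(1/2)$.

**Theorem 2.** *For entropy, every table satisfies* $\mathrm{PC}\le5\,\mathrm{OPT}$.

**Proof:** Write $H$ for $I$, and $h(t)=H(t,1-t)$. A binary split gains at most $\log2$, so we may assume $\mathrm{OPT}<\frac14\log2$. By (4),

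$$\mathrm{OPT}\ge(1-W)\,\psi\!\left(\frac Y{1-W}\right)\ge\min(2Y,\tfrac12)\log2.\tag{5}$$

Hence $Y<1/8$ and $\mu<5/8$.

Following Laber et al. (2018), we separate class 1 from the rest. The *collapsed entropy* of a partition is its total entropy after classes $2,\dots,k$ have been merged. Let $J$ be its minimum over fractional threshold partitions. The grouping identity for entropy, superadditivity and Lemma 1 give $\mathrm{PC}\le J+H(\mathbf x+\mathbf y)$. Moreover,

$$H(\mathbf x+\mathbf y)\le H(\mathbf x)+H(\mathbf y)+H(X,Y),$$
$$\mathrm{OPT}=H(\mathbf x)+H(\mathbf y)+H(M,X)+H(M',Y).$$

Let $\omega=\max\{1,\mu/(1-\mu)\}$. Since $\omega(M+M')\ge X+Y$, either $\omega M\ge Y$ or $\omega M'\ge X$. So $H(X,Y)$ is at most $\omega H(M,X)$ or at most $\omega H(M',Y)$. It follows that

$$\mathrm{PC}\le J+\omega\,\mathrm{OPT}.\tag{6}$$

We need two elementary bounds:

$$4(\log2)\,t(1-t)\le h(t)\le6.5\,t(1-t)+0.0016.\tag{7}$$

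The first is standard (Topsøe, 2001). For the second, take $t\le1/2$ and use $h(t)\le t\log(e/t)$. On $[0.008,0.5]$ we have $\log(e/t)\le6.5(1-t)$, by convexity and the two endpoints. Below $0.008$, use $t\log(e/t)\le Lt+e^{-L}$ with $L=6.448$.

The first bound in (7) and induction on the number of classes give

$$2p_1(1-p_1)\le1-\|\mathbf p\|^2\le H(\mathbf p)/(2\log2).$$

By Theorem 1, some threshold partition therefore has Gini impurity at most $2\,\mathrm{OPT}/(3\log2)$. Applying the second bound in (7) to its bins gives

$$J\le3.13\,\mathrm{OPT}+0.0016.\tag{8}$$

If $\mu>0.51$, then $Y>0.01$ and $\mathrm{OPT}>0.0138$ by (5). Since $\omega<5/3$, inequalities (6) and (8) prove the theorem in this case.

Now let $\mu\le0.51$. Then $\omega<1.05$, and it suffices to prove $J\le3.95\,\mathrm{OPT}$. This follows from (8) if $\mathrm{OPT}\ge0.002$. Otherwise $Eh(\rho)\le\mathrm{OPT}<0.002$, and (7) gives $E[\rho(1-\rho)]<0.00073$.

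Suppose first that neither hypothesis of Lemma 3 holds. Then $\mu<0.015$ and $E\rho^2<16\mu^2$. Jensen's inequality, with weights $\rho/\mu$, gives

$$\mathrm{OPT}\ge E[\rho\log(1/\rho)]\ge\mu\log\frac\mu{E\rho^2}>\mu\log\frac1{16\mu}.$$

Since $\mu<0.015$, we obtain $J\le h(\mu)\le\mu\log(e/\mu)<3.7\,\mathrm{OPT}$.

Finally suppose that Lemma 3 applies. Take the fractional threshold partition for $s$ with upper weight $W$. Its lower bin has no larger weighted sum of $s$ than $B'$, so it holds weight at most $\frac73Y$ outside class 1. Thus its bins have the same weights as $B$ and $B'$, and their class 1 frequencies differ from $M$ and $M'$ by at most $\frac43Y$.

Subadditivity and symmetry give $|h(t)-h(t')|\le\psi(|t-t'|)$. By (5), each bin's collapsed entropy therefore differs from that of its counterpart by at most $\frac43\mathrm{OPT}$. Hence $J\le\frac{11}3\mathrm{OPT}$. □

## 4. A necessary and sufficient condition for bounded relative excess

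From now on $\lesssim$ and $\gtrsim$ conceal positive constants that depend only on $f$.

Let $\bar f(t)=\max\{f(t'):0\le t'\le\min(t,1)\}$. This function is concave and nondecreasing. It satisfies $\bar f\le\psi$ everywhere and, by concavity of $f$, $\bar f\le2f$ on $[0,1/2]$. Define

$$\Phi(U,\mathbf z)=U\Big\{\sum_j\bar f(z_j/U)+\psi(|\mathbf z|/U)\Big\}.$$

Then $\Phi$ is nondecreasing in both arguments and subadditive in $\mathbf z$. Multiplying either argument by $c\ge1$ multiplies $\Phi$ by at most $c$.

Let $\mathbf n^{(\ell)}$ denote $\mathbf n$ with entry $\ell$ set to zero. Since $f(p)\le\psi(1-p)$,

$$I(\mathbf n)\le\Phi(|\mathbf n|,\mathbf n^{(\ell)})\quad\text{for every }\ell.\tag{9}$$

If class $\ell$ is most frequent in $\mathbf n$, the right side is at most $3I(\mathbf n)$, by (4) and $\bar f\le2f$. Now let $\ell$ be a most frequent class in $B$, and put $\mathbf u=\mathbf N^{(\ell)}$. We obtain

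$$\Phi(W,\mathbf u)+\Phi(1,\mathbf y)\lesssim\mathrm{OPT}.\tag{10}$$

Note that $M=u_1$ when $\ell\ne1$.

The next lemma supplies the upper bounds of this section and the next. Inequalities between vectors are entrywise.

**Lemma 4.** *At least one of the following holds.*

(a) $I(\bar{\mathbf p})\lesssim\mathrm{OPT}$.

(b) $X\le8\sqrt W\,Y$.

(c) *For every $D\ge1$ there is a threshold partition, possibly with an empty bin, whose upper and lower frequency vectors $\mathbf z,\mathbf z'$ have these properties:*

- *$\mathbf z'^{(1)}\le\mathbf y+\mathbf x'$ for some $0\le\mathbf x'\le\mathbf x$ with $|\mathbf x'|\le2Y/D$;*
- *either $\mathbf z=0$, or $Y\le DW$ and the upper bin takes weight at most $6(Y+DM)$ from $B'$.*

**Proof:** Suppose that Lemma 3 applies. We prove (c). If $Y>DW$, then $X\le Y/D$ and the empty upper bin suffices.

Otherwise take the upper bin $\{s>t\}$, where $t=\min\{\frac12,Y/(DM)\}$, with $t=\frac12$ if $M=0$. The values of $B'$ in this bin have $\rho>t/3$. There are none if $Y=0$, and otherwise their weight is at most $3Y/t\le6(Y+DM)$. The values of $B$ in the lower bin have $\rho\le t\le2t(1-\rho)$. Their weight outside class 1 is thus at most $2tM\le2Y/D$.

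Now suppose that both hypotheses of Lemma 3 fail. We always have

$$E\rho^2\ge X^2/W,\qquad E[\rho(1-\rho)]\le M+Y.$$

Failure of (ii) gives $X<4\sqrt W(X+Y)$, which implies (b) when $W\le1/64$.

Let $W>1/64$. Failure of (i) gives $Y>0.01$ or $M+Y>(W-M)/20$. In both cases $M+Y>1/1344$. By (10), $\Phi(1,\mathbf u+\mathbf y)\lesssim\mathrm{OPT}$. If $\ell=1$, then (a) follows from (9). If $\ell\ne1$, then $\bar{\mathbf p}^{(1)}\le\mathbf u+\mathbf y+\mathbf e_\ell$, and

$$\Phi(1,\mathbf e_\ell)\le2\psi(1)\lesssim\psi(M+Y)\le\Phi(1,\mathbf u+\mathbf y).$$

Again (a) follows. □

The lower bounds come from two families of tables. In the first, the principal component is orthogonal to the direction of a good split. In the second, a value that does not belong in the small bin is ranked ahead of one that does. Write $\varphi(t)=f(t)/t$, a nonincreasing function.

**Lemma 5.** *Let $r\ge2$ be an integer. For $0<w\le1/8$,*

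$$R_f(r+3)\gtrsim\frac{\varphi(w/r)}{\varphi(1/r)+\psi(\sqrt w)/w}.\tag{11}$$

*For $0<w\le1/40$, $0<\varepsilon\le1/2$ and $0<\tau\le\varepsilon/12$,*

$$R_f(r+3)\gtrsim\frac{\min\{1,\ \tau\varphi(w\tau/r)\}}{\psi(\varepsilon)+\tau\varphi(\tau/r)+\psi(w\tau/\varepsilon)/w}.\tag{12}$$

**Proof:** Let $\mathbf o$ be the uniform probability vector on classes $4,\dots,r+3$. For (11), put $\sigma=\sqrt{2w}$ and take three values:

| Weight | Class probability vector |
|---|---|
| $1$ | $(1-\sigma)\mathbf e_1+\sigma\mathbf e_2$ |
| $w$ | $\mathbf o$ |
| $1$ | $(1-\sigma)\mathbf e_1+\sigma\mathbf e_3$ |

The matrix $(2+w)\Sigma$ is a sum of two orthogonal rank-one terms. One has direction $\mathbf e_2-\mathbf e_3$ and eigenvalue $\sigma^2=2w$. The other points from the midpoint of the outer values to $\mathbf o$, and has eigenvalue at most $4w/(2+w)<2w$.

The scores are therefore in the order listed, and both threshold partitions join the middle value to another. Hence $\mathrm{PC}\ge w\varphi(w/r)$. Isolating the middle value gives $\mathrm{OPT}\lesssim w\varphi(1/r)+\psi(\sqrt w)$.

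For (12), put $\delta=\tau/\varepsilon\le1/12$ and take four values:

| Weight | Class probability vector |
|---|---|
| $w$ | $\mathbf e_2$ |
| $w$ | $(1-3\delta)\mathbf e_1+3\delta\mathbf e_3$ |
| $\varepsilon w$ | $(1-\delta)\mathbf e_1+\delta\mathbf o$ |
| $1$ | $\mathbf e_1$ |

If $Z\ge1$ is the total weight, then $E\rho^2\ge w/Z$ and $\mu\le4w/(3Z)$. So (ii) of Lemma 3 holds. The four values of $s$ lie in $[1,\frac73]$, $[3\delta,7\delta]$, $[\delta,\frac73\delta]$ and $\{0\}$, and thus strictly decrease.

If the upper bin contains the first two values, its impurity is at least $I(\frac w2\mathbf e_1+\frac w2\mathbf e_2)=w\psi(\frac12)$. Otherwise the lower bin contains the last three, and its impurity is at least $w\tau\varphi(w\tau/r)$.

On the other hand, pair the first value with the third, and the second with the fourth. By (9),

$$\mathrm{OPT}\lesssim w\psi(\varepsilon)+w\tau\varphi(\tau/r)+\psi(w\delta).\qquad\square$$

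*Remark.* These bounds also hold for PCext and for integer tables. Both tables have a simple top eigenvalue and distinct scores. Cut each value into $m$ equal pieces, and displace the pieces slightly to make their scores distinct and their entries rational. Let $m\to\infty$ and the displacements tend to zero. Every partition tried by PCext then differs from a fractional threshold partition of the original table by vanishing weight. Lemma 1 and continuity give the same bounds, and clearing denominators does not affect ratios.

**Theorem 3.** *The ratio $R_f(k)$ is bounded in $k$ if and only if there is a constant $K$ such that*

$$f(ab)\le K\{af(b)+bf(a)+bf(1-a)\}\quad\text{for all }0<a,b\le\tfrac12.\tag{13}$$

*The same criterion holds for PCext.*

**Proof:** Assume (13). Let $0\le\mathbf x'\le\mathbf x$. For $j\ne\ell$ we have $x'_j\le u_j\le W/2$, so (13), with $a=W$ and $b=x'_j/W$, gives

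$$\bar f(x'_j)\le2K\{W\bar f(u_j/W)+x'_j\psi(W)/W\}.$$

Also $|\mathbf x'|\psi(W)/W\le\psi(|\mathbf x'|)$ and $\bar f(x'_\ell)\le\psi(|\mathbf x'|)$. Summing and using (10), we find

$$\Phi(1,\mathbf x')\lesssim\mathrm{OPT}+\psi(|\mathbf x'|).\tag{14}$$

Now apply Lemma 4, noting that $\psi(Y)\lesssim\mathrm{OPT}$. Case (a) is immediate. In case (b), (14) with $\mathbf x'=\mathbf x$ gives $I(\bar{\mathbf p})\le\Phi(1,\mathbf x+\mathbf y)\lesssim\mathrm{OPT}$.

In case (c), take $D=1$. Inequality (14) bounds the lower bin in the same way. A nonempty upper bin satisfies $|\mathbf z|\le\min(1,13W)$ and $\mathbf z^{(\ell)}\le7\mathbf u+\mathbf y+6Y\mathbf e_1$. Hence

$$I(\mathbf z)\lesssim\Phi(W,\mathbf u)+\Phi(1,\mathbf y)+\psi(Y)\lesssim\mathrm{OPT}.$$

Conversely, assume that $R_f(k)$ is bounded. Given $0<b\le1/2$, take $r=\lceil1/b\rceil$. Then $b/2\le1/r\le b$ and $\varphi(1/r)\le4\varphi(b)$. By (11),

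$$\varphi(ab)\lesssim\varphi(b)+1/a$$

for $a\le1/8$. This also holds for $1/8\le a\le1$, where $\varphi(ab)\le16\varphi(b)$. Applying it twice with $\sqrt a$ in place of $a$ gives

$$\varphi(ab)\lesssim\varphi(b)+a^{-1/2},\qquad0<a\le1,\quad0<b\le\tfrac12.\tag{15}$$

Suppose that (13) fails for a large $K$. Then for some $a,b\in(0,\frac12]$,

$$\varphi(ab)>\Lambda:=K\{\varphi(b)+\psi(a)/a\}.$$

The constants below do not depend on $K$. We have $\Lambda\gtrsim K$, and (15) gives $\Lambda\lesssim\Lambda/K+a^{-1/2}$. For large $K$ it follows that $a\Lambda\lesssim1/\Lambda$. We may therefore apply (12) with

$$w=a\Lambda,\qquad\tau=1/\Lambda,\qquad\varepsilon=K^{-1/2},\qquad r=\lceil1/b\rceil.$$

Its numerator is 1, because $\varphi(w\tau/r)\ge\varphi(ab)>\Lambda$. In the denominator, (15) and concavity of $\psi$ give

$$\tau\varphi(\tau/r)\lesssim\frac{\varphi(b)}\Lambda+\Lambda^{-1/2}\lesssim K^{-1/2},\qquad\frac{\psi(w\tau/\varepsilon)}w\le\frac{\psi(a)}{\varepsilon a\Lambda}\le K^{-1/2}.$$

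Thus $R_f(r+3)\gtrsim1/\{\psi(K^{-1/2})+K^{-1/2}\}$, which contradicts boundedness when $K$ is large enough.

PCext is never worse than PC, and Lemma 5 holds for it, so the same proof applies. □

*Remark.* Condition (13) is (3) with a constant factor and one extra term. Hence PC has a constant guarantee for every continuous $f$ satisfying (3), and this relaxed form of (3) is necessary. If $f(1-t)=O(f(t))$ as $t\to0$, then (13) is equivalent to $f(t^2)=O(tf(t))$ as $t\to0$. For one direction take $a=b$. For the other use $\varphi(ab)\le\varphi(\min(a,b)^2)$.

## 5. Dependence on the number of classes

Condition (13) fails for every Tsallis entropy of order less than 1. For these measures the two families of Lemma 5 are, between them, the worst possible up to a constant factor. The first is extremal for $q\le2/3$ and the second for $q\ge2/3$.

**Theorem 4.** *Fix $0<q<1$, and let $f(p)=p^q-p$. Then $R_f(k)=\Theta(k^\kappa)$, where*

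$$\kappa=\begin{cases}2(1-q)^2/(2-q),&q\le2/3,\\(1-q)/2,&q\ge2/3.\end{cases}$$

*The same holds for PCext.*

**Proof:** Put $\eta=1-q$, so that $\kappa$ is the larger of $2\eta^2/(2-q)$ and $\eta/2$. On $(0,\frac12]$, the functions $\varphi(t)$ and $\psi(t)$ are within constant factors of $t^{-\eta}$ and $t^q$.

For the lower bound let $r=k-3$ be large. Taking $w=r^{-2\eta/(2-q)}$ in (11) gives $R_f(k)\gtrsim r^{2\eta^2/(2-q)}$. In (12) take

$$w=r^{-1/2},\qquad\varepsilon=r^{-\eta/(2q)},\qquad\tau=\varepsilon^3.$$

The numerator has order 1, and each term of the denominator has order $r^{-\eta/2}$. So $R_f(k)\gtrsim r^{\eta/2}$.

For the upper bound, (9) and (10) give

$$I(\mathbf n)\lesssim|\mathbf n|^\eta\sum_{j\ne i}n_j^q\quad\text{for every }i,\qquad W^\eta\sum_ju_j^q+\sum_jy_j^q\lesssim\mathrm{OPT}.\tag{16}$$

In particular $Y^q\lesssim\mathrm{OPT}$. Apply Lemma 4, in which case (a) is immediate.

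In case (b), $x_\ell^q\lesssim Y^q$, so $I(\bar{\mathbf p})\lesssim\mathrm{OPT}+\sum_{j\ne\ell}x_j^q$. The last sum is at most $\sum_ju_j^q$ and also at most $k^\eta X^q$. Therefore

$$\sum_{j\ne\ell}x_j^q\lesssim\min\{W^{-\eta},\,k^\eta W^{q/2}\}\,\mathrm{OPT}\le k^{2\eta^2/(2-q)}\,\mathrm{OPT}.$$

In case (c), the lower bin has impurity $\lesssim(1+k^\eta D^{-q})\,\mathrm{OPT}$. A nonempty upper bin has weight at most $\min(1,13DW)$. In its bound (16), the classes other than 1 and $\ell$ contribute $\lesssim D^\eta\,\mathrm{OPT}$. If $\ell=1$, nothing else remains.

If $\ell\ne1$, omit the larger of $z_1$ and $z_\ell$. Let $m_-$ and $m_+$ be the smaller and the larger of $W$ and $DM$. Then $\min(z_1,z_\ell)\lesssim Y+m_-$ and $|\mathbf z|\lesssim Y+m_+$. The remaining term satisfies

$$|\mathbf z|^\eta\min(z_1,z_\ell)^q\lesssim Y^q+Y^\eta m_-^q+m_+^\eta m_-^q\lesssim Y^q+m_+^\eta m_-^q,$$

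where we used $|\mathbf z|\le1$ and $Y^\eta m_-^q\le\max(Y,m_-)$.

If $DM\le W$, then $m_+^\eta m_-^q=D^qW^\eta M^q$. Otherwise it equals $D^\eta(W/M)^{q-\eta}W^\eta M^q$, with $1\le W/M<D$. Since $M=u_1$, in both cases it is $\lesssim D^{\max(q,\eta)}\,\mathrm{OPT}$. Altogether,

$$\mathrm{PC}\lesssim\{D^{\max(q,\eta)}+k^\eta D^{-q}\}\,\mathrm{OPT}.$$

For $q\ge1/2$, the choice $D=k^{\eta/(2q)}$ gives the factor $k^{\eta/2}$. For $q<1/2$, the choice $D=k^\eta$ gives $k^{\eta^2}$. Both are at most $k^\kappa$. □

## 6. Examples

Our first example shows that $R_f(3)\ge7/6$ for the Gini index. Let $\mathbf v=(0,1,-1)/\sqrt2$, and define the increasing concave function

$$F(w)=\min\left\{\frac w{\sqrt2},\ \sqrt{\frac{w(10-13w)}{72}}\right\},\qquad0\le w\le\frac5{13}.$$

Its branches meet at $w=10/49$. Divide its domain into short intervals. For each interval take a value whose weight is the length of the interval. Place it on the edge $p_1=0$ of the simplex, at the point where $\mathbf v\cdot\mathbf p$ equals the mean of $F'$ over the interval. Add the mirror image of each such value under exchange of classes 2 and 3. Finally add $(0,\frac12,\frac12)$ with weight $5/78$, and $(1,0,0)$ with weight $1/6$.

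The total weight is 1, the mean is $(\frac16,\frac5{12},\frac5{12})$, and $T=5/8$. By symmetry, $(2,-1,-1)$ and $\mathbf v$ are eigenvectors of $\Sigma$. The first has eigenvalue $5/24$. As the intervals shrink, the eigenvalue of the second tends to

$$2\int_0^{5/13}F'(w)^2\,dw=\frac{10}{49}+\frac1{144}\int_{10/49}^{5/13}\left\{\frac{100}{w(10-13w)}-52\right\}dw=\frac5{36}+\frac5{72}\log\frac{36}{13}.$$

This exceeds $5/24$, because $36/13>e$. For a sufficiently fine division, $\mathbf v$ is therefore the first principal component.

Up to mirror symmetry, each threshold partition cuts off the values belonging to some interval $[0,w]$. Its gain is

$$\frac{F(w)^2+w^2/24}{w(1-w)}\le\frac5{36}.$$

Thus $\mathrm{PC}\ge35/72$, while isolating $(1,0,0)$ gives $\mathrm{OPT}\le30/72$.

Our second example shows that $R_f(3)>1.39$ for entropy. For small $\epsilon>0$, take the frequency vectors

$$(0,6+\epsilon,0),\qquad(5,0,0),\qquad(0,4-\epsilon,4-\epsilon),\qquad(0,0,6+\epsilon).$$

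The eigenvalues are $(6+\epsilon)/25$ in the direction $\mathbf v$ and $6/25$ in the direction $(2,-1,-1)$. So PC isolates the first or the last value. As $\epsilon\to0$, its entropy tends to $H(5,4,10)=19.32\ldots$. Isolating the second value gives $20\log2=13.86\ldots$. For the Gini index, the same table approaches equality in (1).

Neither example depends on tied scores. Cut the values into pieces as in the remark after Lemma 5. Displace the pieces symmetrically in classes 2 and 3, which preserves $\mathbf v$, and let the pieces of the two values with score zero alternate. Every partition tried by PC or PCext is then close to a fractional threshold partition of the original table. Both lower bounds therefore hold for PCext on integer tables with distinct scores.

Our last example concerns the greedy search of SLIQ (Mehta et al., 1996). It moves values one at a time into an initially empty bin, always making the best move, and stops when no move helps. The extension SLIQext of Coppersmith et al. (1999) continues to the end and keeps the best partition seen. In their simulations it was competitive with PCext for entropy. Its relative excess is nevertheless unbounded with only two classes, where PC is exact.

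For a large integer $t$, take $t^2$ values $(t^4,0)$, another $t^2$ values $(0,1)$, and one mixed value $(t^2,4t)$. Isolating one value of each kind gives Gini gains tending to 0, 2 and 32. The corresponding entropy gains are $O(1)$, $O(\log t)$ and $\Theta(t\log t)$. So the mixed value moves first.

While any value $(0,1)$ remains, the first bin has the larger proportion of class 2, and would still have it after receiving one value $(t^4,0)$. The derivative $\partial I/\partial n_j$ strictly decreases with the proportion of class $j$. Moving $(0,1)$ therefore lowers the impurity, and moving $(t^4,0)$ raises it. Hence all the values $(0,1)$ move next.

Every partition visited thus has a bin with frequencies at least $(t^2,t^2/2)$, and so has impurity $\Omega(t^2)$. Isolating all the values $(0,1)$ gives Gini impurity $O(t)$ and entropy $O(t\log t)$. Since $n=2t^2+1$, the ratios of both greedy methods are $\Omega(\sqrt n)$ for the Gini index and $\Omega(\sqrt n/\log n)$ for entropy. A sufficiently small perturbation makes the class probability vectors distinct without affecting the argument.

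## 7. Conclusions

With three or more classes, the worst relative excess of the PC method for the Gini index lies between $1/6$ and $1/3$. For entropy it lies between $0.39$ and $4$. Among the measures $\sum_jf(p_j)$ considered here, condition (13) says exactly when it is bounded independently of the number of classes. For the Tsallis entropies of order below 1, Theorem 4 gives its order of growth. All of these statements also hold for the swap variant.

We have not found the exact constants for the Gini index or entropy. Our factor 5 for entropy is larger than the factor 3 known for the ordering of Laber et al. (2018), and we expect that it can be reduced. The results concern total impurity at a single node, and do not bound the fraction of the optimal gain obtained or the quality of a complete tree.

## References

Birkhoff, G. 1967. Linear transformations with invariant cones. Amer. Math. Monthly, 74:274–276.

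Breiman, L., Friedman, J.H., Olshen, R.A., and Stone, C.J. 1984. Classification and Regression Trees. Wadsworth.

Cicalese, F. and Laber, E. 2018. Approximation algorithms for clustering via weighted impurity measures. arXiv:1807.05241.

Coppersmith, D., Hong, S.J., and Hosking, J.R.M. 1999. Partitioning nominal attributes in decision trees. Data Mining and Knowledge Discovery, 3:197–217.

Drineas, P., Frieze, A., Kannan, R., Vempala, S., and Vinay, V. 2004. Clustering large graphs via the singular value decomposition. Machine Learning, 56:9–33.

Laber, E.S., Molinaro, M., and Mello Pereira, F. de A. 2018. Binary partitions with approximate minimum impurity. Proc. 35th Int. Conf. on Machine Learning, PMLR 80:2854–2862.

Laber, E. and Murtinho, L. 2018. Minimization of Gini impurity via connections with the k-means problem. arXiv:1810.00029.

Mehta, M., Agrawal, R., and Rissanen, J. 1996. SLIQ: A fast scalable classifier for data mining. Proc. 5th Int. Conf. on Extending Database Technology.

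Topsøe, F. 2001. Bounds for entropy and divergence for distributions over a two-element set. J. Inequal. Pure Appl. Math., 2(2), Article 25.

Wright, M.N. and König, I.R. 2019. Splitting on categorical predictors in random forests. PeerJ, 7:e6339.
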